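# Metalearning with Many Classes and Few Samples Per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman showed that a shared linear representation $\mathbb R^d\to\mathbb R^k$ for binary classification can be metalearned from $k+2$ samples per task. We ask what tasks this small can teach when each task has $\ell$ classes and is solved by a linear argmax classifier. We work in the same distribution-free, realizable setting.

For $k\ge2$ and $\ell\ge3$, finding an accurate representation takes exactly $(k+1)(\ell-1)$ samples per task. However, $k+2$ samples per task still suffice to learn new tasks at a cost independent of $d$. Our main result determines that cost. For $k\ge3$ and training tasks of size $k+2\le n\le k\ell$, the number of samples needed to reach error $\varepsilon$ on a new task is governed by a Turán number for multigraphs on the set of classes. It is
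$$\Theta\!\left(\frac{k^2\ell^2}{n\varepsilon}\right)\ \text{ if } k\ge\log\ell,\qquad \tilde\Theta\!\left(\frac{k\ell}{\varepsilon}\Big(\frac{k\ell}{n}\Big)^{k/(k+1)}\right)\ \text{ if } n\ge\mathrm{polylog}(\ell).$$
The lower bounds hold for every metalearner and every finite number of tasks. In particular, with $k+2$ samples per task, one-versus-one classification is optimal up to a constant. We also show that the gain from intermediate task sizes requires exponentially many tasks.

## 1 Introduction

A metalearner uses data from many related tasks to reduce the amount of data needed for the next one. In the model of Aliakbarpour et al. [ABB+24], the tasks share a linear map $h:\mathbb R^d\to\mathbb R^k$, and each is solved by its own halfspace on top of $h$. They prove that $k+2$ samples per task suffice to learn a good map. The reason is Kirchberger's theorem: if two classes in $\mathbb R^k$ cannot be separated, then some $k+2$ points already show it.

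One of their motivating examples is naming the friends in a person's photographs, which is a problem with many classes. The usual classifier for such a problem gives each class an affine score and reports the highest. Here $k+2$ points can reveal that two classes overlap. But classes can be separable in pairs without admitting any common system of scores, and a small task may never expose this defect. This raises a first question.

> *How many samples per task are needed to learn a representation for tasks with $\ell$ classes?*

The answer grows linearly with $\ell$. Still, a representation that only separates classes in pairs is useful. A new task can be solved on top of it with $\binom\ell2$ halfspaces in place of $\ell$ scores, at the price of more data. We are therefore led to a second question, which is our main subject.

> *If every training task has $n$ samples, how many samples must a new task have?*

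For two classes there is nothing to trade: $n=k+2$ already gives the optimal $O(k/\varepsilon)$. For many classes we find a polynomial trade-off over the whole range from $n=k+2$ to $n=k\ell$.

### 1.1 Our Results and Techniques

Let $\mathcal H_{d,k}$ be the linear maps from $\mathbb R^d$ to $\mathbb R^k$, and let $\mathcal F_{k,\ell}$ be the affine argmax classifiers on $\mathbb R^k$ with $\ell$ labels. All results concern the realizable case. The models are defined in Section 3.

**Proper metalearning: an exact threshold.** The non-realizability-certificate complexity $\mathrm{NRC}(\mathcal F)$ of [ABB+24] is the least $q$ such that every finite non-realizable sample contains a non-realizable subsample of size at most $q$.

**Theorem 1.1.** *Let $k\ge2$, $\ell\ge3$, $d\ge k+1$ and $p=(k+1)(\ell-1)$.*

1. $\mathrm{NRC}(\mathcal F_{k,\ell})=p$.
2. *With $p$ samples per task and finitely many tasks, $(\mathcal H_{d,k},\mathcal F_{k,\ell})$ can be properly metalearned to any error and confidence.*
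3. *With fewer than $p$ samples per task, no finite number of tasks gives a $(1/(4p),1/4)$-proper metalearner.*

Helly's theorem gives certificates of size $p+1$, which is the correct value for two classes. With three or more classes, one point can always be saved.

**General metalearning: a characterization.** Let $m^*(k,\ell,n,\varepsilon)$ be the least number of samples from a new task that suffices for error $\varepsilon$, for every $d$, given finitely many training tasks of size $n$. It is controlled by the following extremal function.

**Definition 1.2.** A loopless multigraph is *$r$-sparse* if every set of $v$ vertices with $2\le v\le r$ spans at most $(k+1)(v-1)$ edges. It is *strictly $r$-sparse* if all these inequalities are strict. We write $\mathrm{ex}_k(\ell,r)$ for the largest number of edges in an $r$-sparse multigraph on $\ell$ vertices.

**Theorem 1.3.** *Let $k\ge3$, $k+2\le n\le k\ell$, $\varepsilon\le1/16$ and $r=\lceil n/(k+1)\rceil$. Then*
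$$\frac{\mathrm{ex}_k(\ell,2r)}{256\,\varepsilon}\ \le\ m^*(k,\ell,n,\varepsilon)\ \le\ O\!\left(\frac{\mathrm{ex}_k(\ell,r)\log^2\ell}{\varepsilon}\right).$$
*The lower bound holds for each $d\ge k\ell^2$.*

Estimates for $\mathrm{ex}_k$, together with a second and simpler learner, make this explicit.

**Corollary 1.4.** *Under the same assumptions,*
$$\Omega\!\left(\frac{k\ell}{\varepsilon}\Big(\frac{k\ell}{n}\Big)^{k/(k+1)}\right)\ \le\ m^*(k,\ell,n,\varepsilon)\ \le\ O\!\left(\frac{k^2\ell^2}{n\varepsilon}\right).$$
*The upper bound is tight up to an absolute constant if $k\ge\log\ell$ or $n\le k^2$. The lower bound is tight up to a factor $O(\log^8\ell)$ if $n\ge128\log^7\ell$.*

Thus $m^*=\Theta(k\ell^2/\varepsilon)$ at $n=k+2$, although a classifier in $\mathcal F_{k,\ell}$ has only $O(k\ell)$ parameters. When $k\ge\log\ell$, the sizes of training tasks and new tasks are inversely proportional. For $k<\log\ell$ and $k^2<n<128\log^7\ell$, Theorem 1.3 still applies, but we do not evaluate the Turán number.

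The assumption $k\ge3$ is needed. For $k=2$, four samples per task give $m^*=O(\ell\log^2\ell/\varepsilon)$ (Appendix B).

**The number of tasks.** To improve on one-versus-one by a factor $r$, our learner needs training tasks in which about $kr$ samples fall in only $r$ classes. Such tasks can be exponentially rare, and no learner avoids a cost of this kind.

**Theorem 1.5.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge3$, $2\le r\le\ell$, $\varepsilon\le1/16$ and $(k+1)r\le n\le ck\ell/\varepsilon$. Put $R=k\ell^2/(rn\varepsilon)$.*

1. *There is an $(\varepsilon,1/4)$-metalearner with at most $Ck\ell^2/(r\varepsilon)$ specialization samples and $O\big(dkn^2\varepsilon^{-1}\log(1/\varepsilon)\big)\cdot(CR)^{(k+1)r}$ tasks.*
2. *If $d\ge k\ell^2$, every $(\varepsilon,1/4)$-metalearner with at most $ck\ell(\ell/r)^{k/(k+1)}/\varepsilon$ specialization samples needs at least $c\,(cR)^{(k-2)r}$ tasks.*

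For $k\ge\log\ell$, the two specialization budgets agree up to a constant.

**Techniques.** For the upper bounds, we choose any representation that makes all training tasks realizable. A large sample from a new task is then likely to be *locally* realizable, meaning that all its small subsamples are realizable. We view a point whose label could be either $a$ or $b$ as an edge $ab$. Local realizability forces a shattered set of such points to form a sparse multigraph.

For the lower bounds, we realize a given sparse multigraph geometrically, with each edge a location on the boundary between two classes. The unknown representation shifts each location by a tiny secret amount. Each task also perturbs its scores at random, on a much larger scale. By an argument from rigidity theory, sparsity lets this perturbation move any $n$ locations independently, which masks their shifts. A new task must then discover the shifts one at a time.

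### 1.2 Related Work

The closest work is [ABB+24], which builds on Baxter's model [Bax00]. We reuse its training rule, its realizability predicates and its subsampling argument. We go beyond it in three respects: (1) we find the exact threshold for multiclass tasks; (2) we determine what can be achieved below that threshold, down to $k+2$ samples; and (3) we prove lower bounds on the number of tasks.

Alon, Hanneke, Moran and Shalit [AHMS24] characterize the samples per task needed by proper empirical risk minimizers over finite families of binary classes, using a refined dual Helly number. They do not study the trade-off with the size of the new task.

**Few-shot learning with many classes.** Snell, Swersky and Zemel [SSZ17] observed experimentally that the number of classes in a training episode matters. Guarantees for transfer are known under assumptions such as task diversity [TJJ20] or small within-class variability [GGH22]. We make no such assumptions.

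**Multiclass linear classifiers.** For a single task, Daniely, Sabato and Shalev-Shwartz [DSS12] compare the complexity of argmax and one-versus-one classifiers. Our block predictor uses compression of linear classifiers, as in [DS14]. Liu and Li [LL26] determine the Natarajan dimension of homogeneous linear classifiers, using points placed on class boundaries. Our construction also uses boundary points, but needs only small subsets of them to be independent. Toda [Tod10] proves a Kirchberger theorem for a different notion of multicolor separation.

**Rigidity and sparse graphs.** Lemma 5.1 adapts Whiteley's argument for parallel redrawings [Whi89]. The idea that private parameters can absorb a few observations also appears in metric learning [WSV24]. For fixed $k$, the exponent in our estimates of $\mathrm{ex}_k$ is due to Janzer, Sudakov and Tomon [JST22], who resolved a conjecture of Feige and Wagner. We include proofs because we need bounds that are uniform in $k$.

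## 2 Preliminaries

### 2.1 Notation

Throughout, $\kappa=k+1$ and $p=\kappa(\ell-1)$. We write $\log$ for the binary logarithm. Constants are absolute unless stated otherwise.

For $z\in\mathbb R^k$, let $\bar z=(z,1)$. For $W=(w_1,\dots,w_\ell)\in(\mathbb R^\kappa)^\ell$, define $f_W(z)=\arg\max_a w_a\cdot\bar z$, with ties going to the smallest label. These functions form $\mathcal F_{k,\ell}$. Adding one vector to all $w_a$ changes nothing, so we may take $W$ in the $p$-dimensional space $V=\{W:\sum_a w_a=0\}$. We use the linear functionals
$$\varphi_{a,b,z}(W)=(w_a-w_b)\cdot\bar z .$$
Those with $a$ and $b$ in a fixed set of $v$ labels span a space of dimension at most $\kappa(v-1)$.

A sample is a finite list of examples $(z_i,y_i)$. It is *realizable* if some $f_W$ labels it correctly. Ties can be removed by perturbing the offsets, so this is equivalent to feasibility of
$$\varphi_{y_i,b,z_i}(W)>0\qquad\text{for all $i$ and all } b\ne y_i. \tag{1}$$
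Labels absent from the sample can be omitted from (1), since they can be given very negative offsets. A sample is *$q$-locally realizable* if all its subsamples of size at most $q$ are realizable.

### 2.2 Background

We use the following standard results.

**Fact 2.1** [BEHW89]. For a binary class of VC dimension $v$ and a realizable distribution, $O((v\log(1/\eta)+\log(1/\delta))/\eta)$ samples ensure, with probability $1-\delta$, that every consistent hypothesis has error at most $\eta$.

**Fact 2.2** [War68, GJ95]. Any $w$ real polynomials of degree at most $\Delta$ in $v\le w$ variables realize at most $(8\mathrm e\Delta w/v)^v$ sign patterns in $\{-,0,+\}^w$.

**Fact 2.3** [HLW94]. Let $\mathcal C\subseteq\{0,1\}^Z$, with $Z$ finite, have VC dimension at most $v$. There is a rule for predicting each coordinate from all the others that errs on at most $v$ coordinates of each member of $\mathcal C$.

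A family of labelings *Natarajan-shatters* points $z_1,\dots,z_N$ if there are labels $a_i\ne b_i$ such that all $2^N$ choices between them occur. The Natarajan dimension is the largest such $N$.

**Fact 2.4** [HL95]. A family of $\ell$-valued labelings of $v\ge N\ge1$ points, with Natarajan dimension at most $N$, has at most $(\mathrm e v\ell^2/N)^N$ members.

**Fact 2.5** [NW64]. If every nonempty vertex set $U$ of a multigraph spans at most $\kappa(|U|-1)$ edges, then its edges can be partitioned into $\kappa$ forests.

## 3 Metalearning Models

We use the models of [ABB+24] with label set $[\ell]$. A task is a distribution $P$ on $\mathbb R^d\times[\ell]$, and $\mathrm{err}(P,g)=\Pr_P[g(x)\ne y]$. A metadistribution $\mathfrak Q$ over tasks is *realizable* if there is $h^*\in\mathcal H_{d,k}$ such that almost every task has zero error under $f\circ h^*$ for some $f\in\mathcal F_{k,\ell}$.

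The learner receives $n$ i.i.d. samples from each of $t$ tasks drawn i.i.d. from $\mathfrak Q$. Each guarantee below must hold with probability at least $1-\delta$, for every realizable $\mathfrak Q$.

**Definition 3.1 (Proper metalearning).** An $(\varepsilon,\delta)$-proper metalearner outputs $\hat h\in\mathcal H_{d,k}$ with
$$\mathbb E_{P\sim\mathfrak Q}\ \inf_{f\in\mathcal F_{k,\ell}}\mathrm{err}(P,f\circ\hat h)\le\varepsilon.$$

**Definition 3.2 (General metalearning).** An $(\varepsilon,\delta)$-metalearner with $m$ specialization samples outputs an algorithm $A'$, mapping samples to arbitrary classifiers, with
$$\mathbb E_{P\sim\mathfrak Q,\ S\sim P^m}\ \mathrm{err}(P,A'(S))\le\varepsilon.$$

Formally, $m^*(k,\ell,n,\varepsilon)$ is the least $m$ such that, for every $d$, an $(\varepsilon,1/4)$-metalearner with $m$ specialization samples exists for some finite $t$.

## 4 Upper Bounds

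We first reduce metalearning to prediction on locally realizable samples. We then give two predictors and bound the size of non-realizability certificates.

### 4.1 Sample and Task Complexity Bounds from Local Realizability

The *realizability predicate* of $h$ indicates whether a sample of size $n$ becomes realizable after applying $h$.

**Lemma 4.1.** *For $n\ge\kappa$, the realizability predicates of $\mathcal H_{d,k}$ have VC dimension $O(dkn^2)$.*

*Proof.* After omitting absent labels, system (1) has at most $n^2$ rows and $n^2$ columns. Its entries are affine in the $dk$ entries of $h$. By Gordan's theorem, it is infeasible exactly when some minimally dependent set of rows has a dependence with positive coefficients. By Cramer's rule, this is determined by the signs of the square minors. There are at most $4^{n^2}$ minors, each of degree at most $n^2$.

If $s\ge dk$ samples are shattered, Fact 2.2 gives $2^s\le(8\mathrm e n^24^{n^2}s/(dk))^{dk}$. Hence $s=O(dkn^2)$. ∎

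A *predictor* maps a sample in $\mathbb R^k\times[\ell]$ to a classifier, without regard to the order of the sample. We call it a *$(q,D)$-predictor* if, in every $q$-locally realizable sample, at most $D$ examples are mislabeled when the predictor is trained on all the others.

**Lemma 4.2.** *Suppose a $(q,D)$-predictor exists and $n\ge q\ge\kappa$. Put*
$$m=\lceil2D/\varepsilon\rceil,\qquad \eta=\frac\varepsilon2\,\max\Big\{1,\frac{\mathrm e(m+1)}n\Big\}^{-q}.$$
*Then there is an $(\varepsilon,\delta)$-metalearner with $m$ specialization samples and $t=O\big((dkn^2\log(1/\eta)+\log(1/\delta))/\eta\big)$ tasks. If the predictor always outputs a member of $\mathcal F_{k,\ell}$, there is also a proper metalearner with these $n$ and $t$.*

*Proof.* Choose $\hat h$ under which all $t$ training samples are realizable; $h^*$ is one such choice. To specialize, apply $\hat h$ and run the predictor.

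By Fact 2.1 and Lemma 4.1, with probability $1-\delta$ the map $\hat h$ has the following property: $n$ samples from a fresh task are non-realizable under $\hat h$ with probability at most $\eta$. Fix such an $\hat h$.

Let $\eta'$ be the probability that $m+1$ samples from a fresh task are not $q$-locally realizable under $\hat h$. If $m+1\le n$, then $\eta'\le\eta$. Otherwise, a random subsample of size $n$ contains any fixed set of at most $q$ positions with probability at least
$$\binom nq\Big/\binom{m+1}q\ \ge\ \Big(\frac n{\mathrm e(m+1)}\Big)^q,$$
so $\eta$ is at least $\eta'$ times this quantity. In both cases $\eta'\le\varepsilon/2$.

The $m$ specialization examples and the test example are exchangeable. The expected error is therefore at most $\eta'+D/(m+1)\le\varepsilon$. If the predictor's output lies in $\mathcal F_{k,\ell}$, this also bounds the quantity in Definition 3.1. ∎

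### 4.2 Two Predictors

Fix $2\le r\le\ell$ and put $q=\kappa(r-1)+1$. The first predictor fits scores to blocks of at most $r$ classes. For $r=2$ we have $q=k+2$, and it is the one-versus-one rule.

**Lemma 4.3.** *There is a $(q,\,8\kappa\ell^2/r)$-predictor.*

*Proof.* Split the labels into at most $4\ell/r$ groups of size at most $\lfloor r/2\rfloor$. A *block* is a union of two groups. There are at most $8\ell^2/r^2$ blocks, and every two labels share a block.

Fix a block $B$ and a $q$-locally realizable sample. By Helly's theorem in dimension $\kappa(|B|-1)$, the examples with labels in $B$ are realizable. Let $W^B=(w_a)_{a\in B}$ be the unique point of minimum norm with $\sum_{a\in B}w_a=0$ and
$$\varphi_{y_i,b,z_i}(W^B)\ge1\qquad\text{whenever } y_i\in B,\ b\in B\setminus\{y_i\}.$$
Predict a label that has the strictly largest score in every block containing it. There is at most one such label. If there is none, or a program is infeasible, predict label 1.

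By the optimality conditions and Carathéodory's theorem for cones, $W^B$ is a nonnegative combination of the normals of at most $\kappa(|B|-1)$ active constraints. Deleting an example that supplies none of these constraints leaves $W^B$ unchanged. So all but $8\kappa\ell^2/r$ examples can individually be deleted without changing any $W^B$. Such an example satisfies its constraints in every block containing its label, and is predicted correctly. ∎

The second predictor uses all small subsamples at once.

**Lemma 4.4.** *Suppose every set of $v>v_0$ points has fewer than $2^v$ labelings that are $q$-locally realizable. Then there is a $(q,\,v_0\lceil\log\ell\rceil)$-predictor.*

*Proof.* If the test point occurs in the training sample, copy its label. Otherwise let $Z$ be the set of training and test points. Write the $q$-locally realizable labelings of $Z$ in binary. Each of the $\lceil\log\ell\rceil$ bit positions gives a binary class of VC dimension at most $v_0$. Apply Fact 2.3 to each position. ∎

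**Lemma 4.5.** *There is a $\big(q,\,O(\mathrm{ex}_k(\ell,r)\log^2\ell)\big)$-predictor.*

*Proof.* Suppose the $q$-locally realizable labelings Natarajan-shatter points $z_i$, with label pairs $a_i,b_i$. We claim that the multigraph with edges $a_ib_i$ is $r$-sparse.

If it is not, some $v\le r$ labels span $\kappa(v-1)+1\le q$ edges. Their functionals satisfy a nontrivial relation $\sum_i\lambda_i\varphi_{a_i,b_i,z_i}=0$. Label $z_i$ by $a_i$ when $\lambda_i>0$, and by $b_i$ otherwise. A solution of (1) for these points would make the sum positive. So this labeling is not $q$-locally realizable, a contradiction.

The Natarajan dimension is therefore at most $\mathrm{ex}_k(\ell,r)$. By Fact 2.4, Lemma 4.4 applies with $v_0=O(\mathrm{ex}_k(\ell,r)\log\ell)$. ∎

### 4.3 A Multiclass Kirchberger Theorem

**Lemma 4.6.** *If $\ell\ge3$, then $\mathrm{NRC}(\mathcal F_{k,\ell})\le p$.*

*Proof.* The inequalities (1) for example $i$ define an open convex cone $K_i\subset V$ that does not contain $0$. By Helly's theorem, a minimal non-realizable sample has at most $p+1$ examples. Suppose one has exactly $p+1$. Choose $W_j\in\bigcap_{i\ne j}K_i$ for each $j$, and a nontrivial relation $\sum_j\alpha_jW_j=0$.

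If the coefficients had both signs, the point $\sum_{\alpha_j>0}\alpha_jW_j=\sum_{\alpha_j<0}|\alpha_j|W_j$ would lie in every $K_i$. So we may assume they are nonnegative. They are then all positive, since $\alpha_i=0$ would give $0\in K_i$.

The two most frequent labels account for at least $2(p+1)/\ell>\kappa$ examples. Take a set $I$ of $\kappa+1$ of these examples. For $i\in I$, let $\varphi_i=\varphi_{y_i,y_i',z_i}$, where $y_i'$ is the other of the two labels. These functionals lie in a space of dimension $\kappa$. Hence there is a relation $\sum_{i\in I}\lambda_i\varphi_i=0$ in which $I_+=\{i:\lambda_i>0\}$ is nonempty. Put
$$X=\sum_{j\notin I_+}\alpha_jW_j=-\sum_{j\in I_+}\alpha_jW_j .$$
The first sum is nonempty because $\kappa+1<p+1$. It shows that $\varphi_i(X)>0$ for $i\in I_+$. The second shows that $\varphi_i(X)<0$ for $i\in I\setminus I_+$. Thus $\sum_i\lambda_i\varphi_i(X)>0$, a contradiction. ∎

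*Proof of Theorem 1.1(2).* By Lemma 4.6, every $p$-locally realizable sample is realizable. Use the program in Lemma 4.3 with the single block $[\ell]$, and output $f_{W^{[\ell]}}$, or a constant classifier if the program is infeasible. This is a $(p,p)$-predictor with outputs in $\mathcal F_{k,\ell}$. Apply Lemma 4.2. ∎

## 5 Lower Bounds

All our lower bounds use one construction. We first turn a multigraph into a geometric configuration, and then use the configuration to hide a representation.

### 5.1 From Multigraphs to Class Boundaries

A *contact* of $W$ is a triple $(a,b,z)$ such that $w_a\ne w_b$, labels $a$ and $b$ have equal scores at $z$, and all other scores at $z$ are strictly smaller. Contacts are *independent* if their functionals $\varphi_{a,b,z}$ are linearly independent.

An edge set is *overfull* if, for some $v\ge2$, it consists of exactly $\kappa(v-1)$ edges inside a set of $v$ vertices.

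**Lemma 5.1.** *Let $G$ be a multigraph on $[\ell]$ with edges $e=a_eb_e$. Suppose some $W^1$ has a contact $(a_e,b_e,z^1_e)$ for each edge. Then there are $W^\circ\in V$ and contacts $(a_e,b_e,z_e)$ of $W^\circ$ such that every edge set with no overfull subset has independent contacts. For $k\ge3$, the hypothesis holds for every $G$.*

*Proof.* Treat $W\in(\mathbb R^\kappa)^\ell$ and vectors $\xi_e\in\mathbb R^\kappa$ as variables. Set
$$\Delta_e(W)=w_{a_e}-w_{b_e},\qquad \zeta_e=\|\Delta_e(W)\|^2\,\xi_e-(\Delta_e(W)\cdot\xi_e)\,\Delta_e(W).$$
Then $\Delta_e(W)\cdot\zeta_e=0$ identically. Let $F$ be a nonempty edge set with no overfull subset. The Gram determinant of the functionals $X\mapsto\Delta_e(X)\cdot\zeta_e$, for $e\in F$, is a polynomial in $(W,\xi)$. We show that it is nonzero.

Duplicate any one edge of $F$. By Fact 2.5, the resulting multigraph splits into $\kappa$ forests. Assigning the $i$-th standard basis vector to the edges of the $i$-th forest gives independent functionals. Hence a generic assignment of vectors also does.

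Fix vectors $(\zeta'_e)_{e\in F}$ that are generic in this sense for every choice of duplicated edge. Their functionals are independent. Their common kernel is not contained in any subspace $\{\Delta_e=0\}$ with $e\in F$, because a duplicate of $e$ can be added independently. A real vector space is not a finite union of proper subspaces, so the kernel contains a $W$ with $\Delta_e(W)\ne0$ for all $e\in F$. Taking $\xi_e=\zeta'_e/\|\Delta_e(W)\|^2$ gives $\zeta_e=\zeta'_e$. The polynomial is therefore nonzero.

Now choose $(W^\circ,\xi)$ close to $(W^1,(\bar z^1_e)_e)$ and outside the zero sets of these finitely many polynomials. Each $\zeta_e$ is close to a positive multiple of $\bar z^1_e$, so it is a positive multiple of $\bar z_e$ for some $z_e$ close to $z^1_e$. The tie at $z_e$ is exact, and the other scores remain smaller by continuity. Translate $W^\circ$ into $V$.

Finally, for $k\ge3$, give label $c$ the score $-(c^4+z_1c^3+z_2c^2+z_3c)$, where $z_1,z_2,z_3$ are the first three coordinates of $z$. For a pair $a\ne b$, set these coordinates to the coefficients of $x^3,x^2,x$ in $(x-a)^2(x-b)^2$. The score of $c$ becomes $a^2b^2-(c-a)^2(c-b)^2$, so this point is a contact for $a,b$. ∎

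### 5.2 Hiding a Representation

Fix $E$ contacts $(a_e,b_e,z_e)$ of $W^\circ\in V$. Choose $\nu_e\in\mathbb R^k$ with $\Delta_e(W^\circ)\cdot(\nu_e,0)=1$. For $W$ near $W^\circ$, define
$$\tau_e(W)=-\frac{\Delta_e(W)\cdot\bar z_e}{\Delta_e(W)\cdot(\nu_e,0)},\qquad z_e(W)=z_e+\tau_e(W)\nu_e,\qquad \varphi_e^W=\varphi_{a_e,b_e,z_e(W)} .$$
The point $z_e(W)$ follows the boundary as $W$ moves: $\varphi_e^W(W)=0$ and $z_e(W^\circ)=z_e$. The differential of $\tau_e$ at $W$ is $-\varphi_e^W/(\Delta_e(W)\cdot(\nu_e,0))$.

Fix also a point $z^*$ at which $W^\circ$ has a strict winner $y^*$. By continuity, there is a closed ball $\mathcal B\subset V$ around $W^\circ$ such that the following hold for all $W\in\mathcal B$ and all sufficiently small $\gamma>0$.

- The denominators above are at least $1/2$.
- $f_W(z_e(W)+\gamma\nu_e)=a_e$, $f_W(z_e(W)-\gamma\nu_e)=b_e$ and $f_W(z^*)=y^*$.
- For each independent set $F$ of contacts, the functionals $(\varphi_e^W)_{e\in F}$ are independent.

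**The hard tasks.** Choose a set $J$ of contacts and parameters $\sigma>0$ and $\beta\in(0,1]$. The feature space is $\mathbb R^k\times\mathbb R^J$, padded with zero coordinates if $d>k+|J|$. The secret is a vector $\theta\in[0,\sigma]^J$. For $e\in J$, let $u_e$ be the corresponding basis vector of $\mathbb R^J$. For $e\notin J$, put $u_e=0$ and $\theta_e=0$.

With probability $1-\beta$, the task $P_{\theta,W}$ outputs $((z^*,0),y^*)$. Otherwise it draws a uniform contact $e$ and a uniform sign $s$, and outputs
$$\big(z_e+(\tau_e(W)+\theta_e+s\gamma)\nu_e,\ u_e\big), \tag{2}$$
with label $a_e$ if $s=+1$ and $b_e$ if $s=-1$.

Let $\mathfrak Q_\theta$ be the law of $P_{\theta,W}$ for $W$ uniform on $\mathcal B$. It is realizable, using $f_W$ and the linear map
$$h_\theta(z,u)=z-\sum_{e\in J}\theta_e\,(u\cdot u_e)\,\nu_e .$$
Let $\rho$ be the probability that the set of distinct contacts drawn in $n$ samples is dependent.

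**Lemma 5.2.** *The training data under $\mathfrak Q_\theta$ and under $\mathfrak Q_0$ are within total variation distance $t(\rho+\omega(\sigma))$. Here $\omega$ does not depend on $\theta$ or $\gamma$, and $\omega(\sigma)\to0$ as $\sigma\to0$.*

*Proof.* Consider one task. Condition on which of its samples are of the form (2), and on their contacts and signs. These choices are independent of $W$, and their law does not involve $\theta$.

With probability $1-\rho$, the set $F$ of contacts drawn is independent. The sample is then a fixed function of $(\tau_e(W)+\theta_e)_{e\in F}$. The map $W\mapsto(\tau_e(W))_{e\in F}$ is a submersion on $\mathcal B$, so this random vector has a density on $\mathbb R^F$. Translation is continuous in $L^1$, and there are finitely many sets $F$. This gives $\omega$. Sum the distances over the $t$ independent tasks. ∎

### 5.3 A Lower Bound for General Metalearning

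**Lemma 5.3.** *Let $\varepsilon\le1/16$, $\beta=16\varepsilon$ and $d\ge k+E$. If $t\rho\le1/16$, every $(\varepsilon,1/4)$-metalearner with $t$ tasks needs more than $E/(128\varepsilon)$ specialization samples.*

*Proof.* Suppose $m\le E/(128\varepsilon)=E/(8\beta)$. Let $J$ contain all the contacts. Choose $\sigma$ with $t\omega(\sigma)\le1/64$, and then a sufficiently small $\gamma\le\sigma/64$. Draw $\theta$ uniformly from $[0,\sigma]^J$.

Let $Y(A',\theta)\in[0,1]$ be the probability that $A'$ errs on a fresh task from $\mathfrak Q_\theta$, conditioned on the test example being of the form (2). Its overall expected error is at least $\beta Y$. When $A'$ is trained on data from $\mathfrak Q_\theta$, the guarantee therefore gives
$$\mathbb E\,Y\le\frac\varepsilon\beta+\frac14=\frac5{16}. \tag{3}$$

Now train $A'$ on data from $\mathfrak Q_0$, so that it is independent of $\theta$. With probability at least $1-m\beta/E\ge7/8$, the test contact $e$ is absent from the specialization sample. In that case, condition on $e$, $A'$, $W$, the specialization sample and the other coordinates of $\theta$. The variable $\theta_e$ is still uniform, and the classifier must recover $s$ from $\theta_e+s\gamma$. The two laws of this quantity are at total variation distance $2\gamma/\sigma$. So the classifier errs with probability at least $1/2-\gamma/\sigma\ge31/64$.

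By Lemma 5.2, switching the training data back to $\mathfrak Q_\theta$ gives
$$\mathbb E\,Y\ge\frac78\cdot\frac{31}{64}-\frac1{16}-\frac1{64}>\frac5{16},$$
which contradicts (3). ∎

### 5.4 A Lower Bound for Proper Metalearning

Let $k\ge2$ and $\ell\ge3$. Form a wheel by joining labels $2,\dots,\ell$ in a cycle, which is a double edge if $\ell=3$. Join each of them to label 1 by $k$ parallel edges. There are $p$ edges in total.

A set consisting of label 1 and $j$ others, with $1\le j<\ell-1$, spans at most $\kappa j-1$ edges. A set of $v\ge2$ labels without label 1 spans at most $v<\kappa(v-1)$ edges. So the only overfull set is the whole wheel.

To apply Lemma 5.1, use the scores $2c_a\cdot z-\|c_a\|^2$. Here $c_1=0$, and $c_2,\dots,c_\ell$ are equally spaced on a unit circle centered at the origin, or orthogonal unit vectors if $\ell=3$. The point $c_a/2$ is a contact for $1,a$. A large multiple of $c_a+c_b$ is a contact for consecutive $a,b$. We obtain $p$ contacts of some $W^\circ$, any $p-1$ of which are independent.

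*Proof of Theorem 1.1(1).* All $p$ functionals vanish at $W^\circ\ne0$, so they satisfy a nontrivial relation $\sum_e\lambda_e\varphi_{a_e,b_e,z_e}=0$. Label $z_e$ by $a_e$ if $\lambda_e>0$, and by $b_e$ otherwise. As in Lemma 4.5, this sample is not realizable. By independence, any $p-1$ of its examples are realized by a small perturbation of $W^\circ$. Lemma 4.6 gives the matching upper bound. ∎

*Proof of Theorem 1.1(3).* Number the contacts $1,\dots,p$, and take $\beta=1$ and $J=\{1\}$. The features lie in $\mathbb R^{k+1}$, and $\theta$ is a scalar, which we draw uniformly from $[0,\sigma]$. Since $n<p$, we have $\rho=0$. Choose $\sigma\le1$ with $t\omega(\sigma)\le1/8$. In this proof, implied constants may depend on the contacts and on $\mathcal B$, but not on $\gamma$, $W$, $\theta$ or $\hat h$.

Fix a representation $\hat h$. Its restriction to $\mathbb R^{k+1}$ has a unit kernel vector $(g,g_0)\in\mathbb R^k\times\mathbb R$. Suppose some $f\circ\hat h$ has zero error on $P_{\theta,W}$. Write its scores as $w'_a\cdot\bar z+\alpha_au$. Subtracting the mean score, we may assume $W'\in V$. The two points of contact 2 receive different labels and have $u=0$, so $W'\ne0$. Rescale all scores so that $\|W'\|=1$.

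At each contact, the difference of the two relevant scores is nonnegative at one of its two points and nonpositive at the other. It is therefore $O(\gamma)$ at their midpoint. For $e\ge2$, this says $\varphi^W_e(W')=O(\gamma)$. These $p-1$ functionals are independent, and their common kernel in $V$ is $\mathbb RW$. By compactness of $\mathcal B$,
$$W'=cW+O(\gamma),$$
where $|c|$ is bounded away from zero for small $\gamma$. In particular, $\varphi_1^W(W')=O(\gamma)$.

Put $\alpha=\alpha_{a_1}-\alpha_{b_1}$. The midpoint condition for contact 1, and the fact that scores are constant along $(g,g_0)$, give
$$\theta\,\Delta_1(W')\cdot(\nu_1,0)+\alpha=O(\gamma),\qquad \Delta_1(W')\cdot(g,0)+\alpha g_0=0 .$$
Eliminating $\alpha$, we get
$$\big|\Delta_1(W)\cdot(g-g_0\theta\nu_1,\,0)\big|\le K\gamma \tag{4}$$
for a constant $K$.

For each unit vector $(g,g_0)$, the expression in (4) is a nonzero polynomial in $(W,\theta)$. So it vanishes with probability zero. The probability of (4) therefore tends to zero with $\gamma$, uniformly in $(g,g_0)$. Indeed, otherwise a convergent subsequence of unit vectors would give a polynomial that vanishes with positive probability. Choose $\gamma$ so that (4) always has probability at most $1/8$.

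If $\hat h$ is trained on $\mathfrak Q_0$, it is independent of $(W,\theta)$. It then admits a zero-error classifier for $P_{\theta,W}$ with probability at most $1/8$. By Lemma 5.2, this probability is at most $1/4$ when $\hat h$ is trained on $\mathfrak Q_\theta$.

On the other hand, any nonzero error on $P_{\theta,W}$ is at least $1/(2p)$. A $(1/(4p),1/4)$-proper metalearner would thus make the same probability at least $\frac34\cdot\frac12>\frac14$. This is a contradiction. ∎

## 6 Bounds for Sparse Multigraphs

It remains to supply the multigraphs and to combine the bounds.

### 6.1 Proof of the Characterization

**Lemma 6.1.** *Every $2r$-sparse multigraph has a strictly $(r+1)$-sparse subgraph with at least half of its edges.*

*Proof.* Let $e(U)$ be the number of edges spanned by $U$. Call $U$ *tight* if $2\le|U|\le r+1$ and $e(U)=\kappa(|U|-1)$. If tight sets $U,U'$ share at least two vertices, then $|U\cup U'|\le2r$, and
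$$e(U\cap U')\ge e(U)+e(U')-e(U\cup U')\ge\kappa(|U\cap U'|-1).$$
So their intersection is tight. Distinct minimal tight sets therefore span disjoint sets of edges, each of size at least $\kappa\ge2$. Delete one edge from each. Every tight set contains a minimal one, so none remains tight. ∎

*Proof of Theorem 1.3.* We have $2\le r\le\ell$ and $\kappa(r-1)+1\le n\le\kappa r$. Lemmas 4.2 and 4.5 give the upper bound.

For the lower bound, Lemma 6.1 gives a strictly $(r+1)$-sparse multigraph with $E\ge\mathrm{ex}_k(\ell,2r)/2$ edges. Its multiplicities are at most $k$, so $k+E\le k\ell^2$. Each overfull set has at least $\kappa(r+1)>n$ edges. The contacts from Lemma 5.1 thus have $\rho=0$, and Lemma 5.3 applies for every $t$. ∎

### 6.2 Explicit Bounds

The next lemma uses the standard deletion method. We also track the larger overfull sets, since they determine the number of tasks.

**Lemma 6.2.** *Let $k\ge3$, $2\le r\le\ell$ and $0<\mu\le k\ell/30$. There is a strictly $r$-sparse multigraph on $[\ell]$ with $E\ge k\ell(\ell/r)^{k/\kappa}/128$ edges such that*
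$$\sum_{F\text{ overfull}}\Big(\frac\mu E\Big)^{|F|}\le2\Big(\frac{22\mu r}{k\ell^2}\Big)^{(k-2)r}. \tag{5}$$

*Proof.* Let $X=\kappa(\ell-1)(\ell/r)^{k/\kappa}/16$. If $X<1$, a single edge suffices. Otherwise draw $M=\lfloor X\rfloor$ independent uniform pairs of labels. Note that $M\ge X/2\ge\ell/16$.

Let $N_v$ count the overfull sets with $\kappa(v-1)$ edges. A union bound over vertex sets and edge sets gives
$$\mathbb E N_v\le\Big(\frac{\mathrm e\ell}v\Big)^v\Big(\frac{\mathrm eMv}{\kappa\ell(\ell-1)}\Big)^{\kappa(v-1)}. \tag{6}$$
For $v\le r$, this is at most $(\mathrm e\ell/v)\big(\mathrm e(\mathrm e/16)^\kappa\big)^{v-1}$. Since $\kappa\ge4$, these terms sum to at most $\mathrm e^6\ell/16^4\le M/8$. So with probability at least $3/4$, we have $\sum_{v\le r}N_v\le M/2$.

For $v>r$, put $\lambda=2\mathrm e\mu/(\kappa(\ell-1))\le1/\mathrm e$ and $g(v)=(\lambda v/\ell)^{v-1}$. By (6), and since $v\ge3$,
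$$\mathbb E N_v\cdot(2\mu/M)^{\kappa(v-1)}\le\frac{\mathrm e\ell}v\big(\mathrm e\lambda^\kappa(v/\ell)^k\big)^{v-1}\le\ell\,g(v)^k .$$
The function $g$ decreases on $[2,\ell]$, and $g(2)<1/\ell$. The sum of these terms over $r<v\le\ell$ is therefore empty or at most
$$\ell^2g(r+1)^k\le g(r+1)^{k-2}\le\Big(\frac{22\mu r}{k\ell^2}\Big)^{(k-2)r}.$$
With probability at least $1/2$, the corresponding random sum is at most twice this bound.

Choose a multigraph satisfying both events. Delete one edge from each overfull set with $v\le r$. At least $M/2\ge X/4$ edges remain, and (5) follows. ∎

The converse is proved in Appendix A.

**Lemma 6.3.** *If $4\kappa^4\log^2\ell\le r\le\ell$, then $\mathrm{ex}_k(\ell,r)=O\big(\kappa^5\,\ell\,(\ell/r)^{k/\kappa}\log^2\ell\big)$.*

*Proof of Corollary 1.4.* Here $r=\lceil n/\kappa\rceil=\Theta(n/k)$. The upper bound follows from Lemmas 4.2 and 4.3. The lower bound follows from Theorem 1.3 and Lemma 6.2, applied with $\min\{2r,\ell\}$ in place of $r$.

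The two bounds differ by a factor $O(\ell^{1/\kappa})$, which is constant when $k\ge\log\ell$.

If $n\le k^2$, then $r\le k$. The complete multigraph with multiplicity $\lfloor\kappa/r\rfloor$ is $2r$-sparse and has $\Omega(k\ell^2/r)$ edges. So Theorem 1.3 matches the upper bound.

Finally, suppose $k<\log\ell$ and $n\ge128\log^7\ell$. Then $\kappa\le2\log\ell$ and $r\ge64\log^6\ell$. Lemma 6.3 applies, and Theorem 1.3 matches the lower bound up to $O(\log^8\ell)$. ∎

*Proof of Theorem 1.5.* For the first part, apply Lemmas 4.2 and 4.3 with $q=\kappa(r-1)+1$. They give $1/\eta\le(2/\varepsilon)\,O(R)^q$. Since $q+1\le\kappa r$, the factor $q\log O(R)$ in $\log(1/\eta)$ is absorbed by increasing $C$.

For the second part, apply Lemma 6.2 with $\mu=n\beta=16n\varepsilon$, and then Lemma 5.1. The probability that $n$ samples include every contact in a given set $F$ is at most $(n\beta/E)^{|F|}$. A dependent set contains an overfull set, so (5) gives
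$$\rho\le2\,(352/R)^{(k-2)r}.$$
For small enough $c$, the specialization budget is at most $E/(128\varepsilon)$. Lemma 5.3 then forces $t\rho>1/16$. ∎

## Appendix A. Proof of Lemma 6.3

As in [JST22], we find dense subgraphs by attaching many small trees to a common set of vertices. We grow the trees in the manner of bootstrap percolation; compare [CFKR15].

Fix an $r$-sparse multigraph on $\ell$ vertices, and put
$$L=\log\ell,\qquad s=\Big\lfloor\frac r{4\kappa^4L^2}\Big\rfloor,\qquad N_0=\lceil\ell/s\rceil,\qquad \Lambda=2(\ln\ell)^{1/\kappa}N_0^{k/\kappa}.$$
Then $N_0\le\ell$, $N_0s\le2\ell$ and $\Lambda\ge2\sqrt{N_0}\ge\max\{\kappa,\log N_0\}$. Also $\Lambda=O(\kappa^4L^2(\ell/r)^{k/\kappa})$. So it suffices to show that there are $O(\kappa\Lambda\ell)$ edges.

We delete vertices and edges in rounds, and call those that remain *live*. Some deleted edges are assigned to one endpoint, which *owns* them. At the start of round $j$ we maintain $\kappa^j\le\kappa L$ and the following structure.

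- The live vertices are colored from a palette of $N_j\le N_02^{1-\kappa^j}$ colors.
- Each color $c$ has a seed set $A_c$ of at most $\kappa^js$ vertices.
- Each live vertex $a$ of color $c$ has a support $T_a\ni a$ with $|T_a|\le1+\kappa+\dots+\kappa^j\le2\kappa^j$. Every vertex of $T_a\setminus A_c$ owns at least $\kappa$ edges inside $T_a$.

Seeds and supports may include deleted vertices. For $j=0$, partition the vertices into $N_0$ color classes of size at most $s$. Each class is its own seed set, and $T_a=\{a\}$.

**Step 1: Thinning.** Orient the live edges arbitrarily. Let $\deg(a,c)$ count the live edges directed from $a$ to vertices of color $c$, and put $X=\kappa^{j+1}s$. We claim that, for every $c$,
$$\sum_a\max\{\deg(a,c)-\kappa,\,0\}<X .$$

Suppose not. Then we can choose a set $Y$ of at most $X$ vertices and exactly $\kappa|Y|+X$ live edges directed from $Y$ to color $c$. Let $U$ be the union of $Y$ and the supports of the heads of these edges. Its size satisfies
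$$|U|\le X+2\kappa^j(\kappa+1)X\le4\kappa^{2j+2}s\le r .$$
In the original multigraph, $U$ spans the chosen live edges. It also spans $\kappa$ owned edges for each vertex of $U\setminus(Y\cup A_c)$, and all these edges are distinct. Since $X\ge\kappa|A_c|$, the total is at least $\kappa|U|$. This contradicts sparsity and proves the claim.

Delete at most $N_jX$ edges so that $\deg(a,c)\le\kappa$ for all $a$ and $c$. Do the same for the reverse orientation. Each vertex now has at most $2\kappa$ live edges to each color.

**Step 2: Pruning.** Repeatedly delete any vertex with fewer than $10\kappa\Lambda$ live edges, together with those edges. If no vertex remains, stop.

Otherwise, orient the live edges so that each out-degree is at least half the degree, rounded down. Such an orientation exists by Euler's theorem. Each vertex has at least $4\kappa\Lambda$ out-edges, which reach at least $2\Lambda$ colors. In particular $N_j>2$, so $\kappa^j<\log N_0\le L$. This gives $\kappa^{j+1}\le\kappa L$ for the next round.

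**Step 3: Recoloring.** Say that a $\kappa$-tuple of colors *serves* $a$ if its entries are distinct and all are reached by out-edges of $a$. Since $\Lambda\ge\kappa$, a uniform tuple serves $a$ with probability at least $(\Lambda/N_j)^\kappa$. By a union bound, all live vertices are served by some collection of
$$N_{j+1}\le2(N_j/\Lambda)^\kappa\ln\ell\le N_02^{1-\kappa^{j+1}}$$
tuples. These tuples are the new colors. The seed set of a tuple is the union of the seed sets of its entries.

Each live vertex $a$ takes a tuple that serves it. It takes ownership of one out-edge to each entry of the tuple, and these $\kappa$ edges are deleted. Its new support consists of $a$ and the old supports of the $\kappa$ heads. The structure is restored.

**Counting.** Step 3 runs only when $\kappa^j<\log N_0$, hence at most $\Lambda$ times. So the process stops, and by then every edge has been deleted. Step 3 deletes at most $\kappa\Lambda\ell$ edges in total, and Step 2 at most $10\kappa\Lambda\ell$. Step 1 deletes at most
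$$\sum_j2N_02^{1-\kappa^j}\kappa^{j+1}s\le4\kappa\ell\sum_{i\ge1}i\,2^{1-i}=16\kappa\ell .$$
The multigraph therefore has $O(\kappa\Lambda\ell)$ edges. ∎

## Appendix B. Two-Dimensional Representations

**Proposition B.1.** *For $\ell\ge3$, we have $m^*(2,\ell,4,\varepsilon)=O(\ell\log^2\ell/\varepsilon)$.*

*Proof.* We use the following theorem of [ERS90]: any $\ell\ge3$ pairwise disjoint compact convex sets in the plane are contained in $\ell$ convex polygons with disjoint interiors and at most $6\ell-9$ sides in total.

Consider a 4-locally realizable labeling of $v$ points. By Kirchberger's theorem, the classes have disjoint convex hulls. Enlarge the hulls slightly, add distant discs for any empty classes, and apply the theorem. Each point is interior to its own polygon and outside the others.

The labeling is thus determined by listing, for each side, its label and the points in its halfplane. Halfplanes cut out at most $v^2+2$ subsets of the points. So there are at most $(\ell(v^2+2))^{6\ell}$ such labelings. Lemma 4.4 applies with $q=4$ and $v_0=O(\ell\log\ell)$, and Lemma 4.2 completes the proof. ∎
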